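\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\ind}{\perp\!\!\!\perp}

\newtheorem{Theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Estimating high-dimensional directed acyclic graphs\\
with small undirected cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a Gaussian directed acyclic graph (DAG) on $p$ nodes when the relevant partial correlations are at least $c$ in absolute value. Kalisch and B\"uhlmann showed that the PC-algorithm finds the skeleton from $O(c^{-2}q\log p)$ observations, where $q$ is the maximal degree. We replace the degree by the size $s$ of the largest undirected clique in the essential graph. For maximal in-degree $k$, a peeling algorithm recovers the whole equivalence class from
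\[
O\Big(k+c^{-2}\Big(\log p+s\log\frac{e(k+1)}{s}\Big)\Big)
\]
observations. It requires strong faithfulness only at edges and v-structures, and no upper bound on partial correlations. One variant needs no knowledge of $c$, $k$ or $s$. Another, under further conditions which those of Kalisch and B\"uhlmann imply, runs in polynomial time for bounded $s$. For small $c$, we prove that the rate is minimax optimal up to the logarithmic factor multiplying $s$. We also show that the PC-algorithm does not attain it.
\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) describes conditional independence relations among a set of random variables. Observational data determine it at best up to Markov equivalence. The equivalence class is represented by the essential graph, in which an edge is left undirected if its direction varies within the class. A standard estimator is the PC-algorithm \cite{sgs}, which deletes an edge once it finds a set that makes the two endpoints appear conditionally independent.

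Kalisch and B\"uhlmann \cite{kb} proved that this algorithm is consistent in high dimensions. Suppose that the number of nodes $p$ is polynomial in the sample size $n$, the maximal degree is $q=O(n^{1-b})$, and the non-zero partial correlations lie in absolute value between $c\asymp n^{-d}$ and a constant $M<1$. Their theorem gives consistency for the skeleton if $d<b/2$. The condition comes from a union bound over $p^q$ conditioning sets, which costs $c^{-2}q\log p$ observations. They remark that $q$ may be replaced by the maximal in-degree $k$.

Similar trade-offs between degree and signal appear in later results for rank-based and order-independent versions of the algorithm \cite{hd,cm} and for greedy search \cite{nhm}. The lower bound on partial correlations, known as strong faithfulness, is restrictive \cite{urby}. Better rates are available under additional structure. The reduced PC-algorithm \cite{ss} assumes small local separators. For polytrees and polyforests, the optimal sample size is $c^{-2}\log p$, and only conditioning sets of size at most one are needed \cite{wang,gwa}. Optimal rates are also known under equal error variances \cite{gta}, a different identifying assumption.

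A second line of work counts calls to an oracle. Selective greedy search \cite{sges} needs polynomially many score evaluations when cliques are bounded. The MARVEL algorithm \cite{marvel} removes one node at a time and uses $O(p^2+pk^22^k)$ independence tests. Franquesa Mon\'es, Zhang and Uhler \cite{fzu} showed that $p^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique in the essential graph. Under strong faithfulness, a union bound turns these two test counts into sample sizes of order $c^{-2}(k+\log p)$ and $c^{-2}s\log p$. To each, however, one must add the size of the largest conditioning set, which may be of order $p$.

We show here that $s$ governs the sample size even when $p$ is much larger than $n$. Our bound is
\begin{equation}\label{rate}
n\ \gtrsim\ k+\frac{1}{c^2}\Big(\log p+s\log\frac{e(k+1)}{s}\Big).
\end{equation}
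As $s\le k+1\le q+1$, this is never of larger order than any of the three general bounds above. The degree does not appear, and the in-degree enters linearly only in a term which is free of $c$ and $p$. For bounded $s$, for example with a triangle-free or planar skeleton, we obtain consistency for all $d<1/2$, with arbitrary degrees and with in-degrees up to about $n/4$.

We also prove two negative results. For small $c$, no method can do with fewer than order $c^{-2}(s+\log p)$ observations, and the term $s/c^2$ is needed near every single graph with large $s$. Moreover, the PC-algorithm can be inconsistent when $d>b/2$, even with $s=2$, so that a different algorithm is required for (\ref{rate}).

\section{The equivalence class of a DAG}

\subsection{Definitions and preliminaries}\label{subsec.defi}

Let $G$ be a DAG on $V=\{1,\ldots,p\}$, $p\ge2$, with parent sets $pa(j)$. A v-structure is a triple $u\to h\leftarrow v$ with $u,v$ non-adjacent; we then call $u$ and $v$ spouses. A sink is a node without children. A set of nodes is ancestral if it contains the parents of all its members.

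Throughout, $X\sim P={\cal N}(0,\Sigma)$ with $\Sigma$ positive definite, $P$ is Markov with respect to $G$ (see \cite{lauritzen}), and we observe $n$ independent copies of $X$. An unknown mean can be eliminated by an orthogonal transformation at the price of one observation. We write $\rho_{u,v|S}$ for partial correlations and $\sigma^2_{j|S}=\Var(X_j|X_S)$.

We use three standard facts on Markov equivalence.
\begin{enumerate}
\item[(E1)] Two DAGs are equivalent if and only if they have the same skeleton and the same v-structures \cite{vp}.
\item[(E2)] An edge $u\to v$ is called covered if $pa(v)=pa(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals \cite{ch95}.
\item[(E3)] The undirected components of the essential graph are chordal, and all nodes of one component have the same parents outside it. The members of the class are obtained by orienting each component without cycles and v-structures \cite{amp}.
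\end{enumerate}
Let $k(G)=\max_j|pa(j)|$. A covered reversal exchanges two in-degrees, so $k(G)$ depends only on the class. Let $s(G)\ge1$ be the largest number of nodes which are pairwise joined by undirected edges of the essential graph. We put
\[
N(k,m)=\sum_{i=0}^m\binom ki\ \le\ \min\Big\{2^k,\Big(\frac{e(k+1)}{m}\Big)^m\Big\}\qquad(1\le m\le k+1).
\]

Call a set $Q$ a \emph{block} of a DAG if its members are pairwise adjacent and have the same parents outside $Q$. Consecutive members of a block are joined by a covered edge. Hence a block can be reordered arbitrarily without leaving the class, and $|Q|\le s(G)$. Conversely, every undirected clique is a block of some equivalent DAG. This follows from (E3), since a chordal graph has an acyclic orientation without v-structures in which a prescribed clique comes first.

Call $W\subseteq V$ \emph{admissible} if it is ancestral in some DAG $G'$ equivalent to $G$. Then $X_W$ is Markov with respect to the induced graph $G'[W]$. The \emph{blanket} $mb_W(j)$ of $j\in W$ consists of the neighbors and spouses of $j$ in $G'[W]$. It satisfies
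\begin{equation}\label{blanket}
X_j\ind X_{W\setminus(mb_W(j)\cup\{j\})}\mid X_{mb_W(j)}.
\end{equation}
We call $j$ \emph{terminal} in $W$ if it is a sink of some DAG equivalent to $G'[W]$. By (E1), neither notion depends on the choice of $G'$.

\subsection{The peeling algorithm}

We remove terminal nodes one at a time. Recursive removal guided by blankets is due to \cite{marvel}, where a node is examined by running through all subsets of its blanket. We only examine subsets which omit few nodes. Testing from the largest conditioning sets downwards is also an ingredient of the dual PC-algorithm \cite{dual}.

\subsubsection{Population version}

\begin{center}\textbf{The Peel$_{pop}(k,m)$-algorithm}\end{center}
Start with $W=V$. While $W\neq\emptyset$, go through the nodes $j\in W$ in increasing order.
\begin{enumerate}
\item Set $B=mb_W(j)$. If $|B|>k$, skip $j$.
\item Set $K=B\cup\{j\}$. Skip $j$ if there are $D\subseteq B$ with $|D|\le m$ and distinct $u,v\in K\setminus D$ such that
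\begin{equation}\label{witness}
X_u\ind X_v\mid X_{K\setminus(D\cup\{u,v\})}.
\end{equation}
\item For the first $j$ which is not skipped, record the edges $u\to j$, $u\in B$, remove $j$ from $W$, and start again with the new $W$.
\end{enumerate}
If all nodes of $W$ are skipped, the algorithm stops without output.

\begin{Proposition}\label{prop.graph}
Let $W$ be admissible, $j\in W$ and $K=mb_W(j)\cup\{j\}$.
\begin{enumerate}
\item[(a)] If $j$ is terminal, then $|mb_W(j)|\le k(G)$, and any two nodes $u,v\in K$ are adjacent or form a v-structure $u\to j\leftarrow v$ in $G$.
\item[(b)] If $j$ is not terminal, then (\ref{witness}) holds for some $D\subseteq mb_W(j)$ with $|D|\le s(G)$ and some distinct $u,v\in K\setminus D$.
\item[(c)] Starting from $V$, remove terminal nodes one at a time and record their blankets as parent sets. Then all remaining sets are admissible, and the resulting DAG is equivalent to $G$.
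\end{enumerate}
\end{Proposition}

All proofs are collected in section \ref{sec.proofs}. By the proposition, the population algorithm is correct for faithful $P$ as soon as $k\ge k(G)$ and $m\ge s(G)$.

\subsubsection{Sample version}\label{subsec.sample}

Let $\RSS_{j|S}$ be the residual sum of squares from regressing $X_j$ on $X_S$. For disjoint $\{j\},U,S$, define
\[
I(j,U|S)=\log\frac{\sigma^2_{j|S}}{\sigma^2_{j|S\cup U}},\qquad
\hat I(j,U|S)=\log\frac{\RSS_{j|S}}{\RSS_{j|S\cup U}}.
\]
Given $\lambda>0$, we say that \emph{the test $(j,U|S)$ rejects} if $\hat I(j,U|S)>\lambda|U|$. For a single node $u$ we have $\hat I(j,u|S)=-\log(1-\hat\rho^2_{j,u|S})$, so this is the usual partial correlation test.

Call $S\subseteq W\setminus\{j\}$ \emph{saturated} if $|S|\le k$ and no test $(j,U|S)$ with $U\subseteq W\setminus(S\cup\{j\})$ and $1\le|U|\le k+1$ rejects. Challenging a candidate neighborhood with further sets of variables is an idea from \cite{misra}. Here it is essential that the threshold is proportional to $|U|$.

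\begin{center}\textbf{The Peel$(k,m,\lambda)$-algorithm}\end{center}
Make two changes to the population version.
\begin{enumerate}
\item Let $B$ be a saturated set of smallest size, and skip $j$ if there is none.
\item Regard (\ref{witness}) as true if the test $(u,v|K\setminus(D\cup\{u,v\}))$ does not reject.
\end{enumerate}

\section{Consistency for high-dimensional equivalence classes}\label{sec.cons}

Apart from the Gaussian Markov model, our main theorem makes one assumption on the distribution.
\begin{Def}
The pair $(G,P)$ satisfies F$(c,r)$, where $0<c<1$, if $|\rho_{u,v|S}|\ge c$ whenever $S\subseteq V\setminus\{u,v\}$, $|S|\le r$, and either $u,v$ are adjacent or $S$ contains a common child of $u$ and $v$.
\end{Def}
This is a quantitative form of adjacency-faithfulness and of the collider half of orientation-faithfulness \cite{rzs,urby}. It depends only on the class of $G$. All other partial correlations may be arbitrarily small or zero.

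\begin{Theo}\label{theo.main}
Let $k\ge k(G)$, $s(G)\le m\le k+1$ and $n\ge4k+2$. Assume F$(c,2k)$ and let $0<\lambda\le c^2/2$. Then Peel$(k,m,\lambda)$ returns a DAG equivalent to $G$ with probability at least
\[
1-5p^3e^{-n\lambda/8}-3p^4N(k,m)\,e^{-nc^2/64}.
\]
\end{Theo}

In particular, with $k=k(G)$, $m=s=s(G)$ and $\lambda=c^2/2$, the error probability is at most $\delta\in(0,1)$ whenever
\begin{equation}\label{size}
n\ \ge\ n_\delta:=\max\Big\{4k+2,\ \frac{64}{c^2}\log\frac{8p^4N(k,s)}{\delta}\Big\}.
\end{equation}
This is (\ref{rate}). To compare with \cite{kb}, let $G=G_n$ and $P=P_n$ vary with $n$, and consider the following conditions.
\begin{enumerate}
\item[(B1)] $P_n$ is Gaussian and Markov with respect to $G_n$.
\item[(B2)] $p_n=O(n^a)$ with $0\le a<\infty$.
\item[(B3)] $k(G_n)\le(n-2)/4$, and $s(G_n)=O(n^{1-b})$ with $0<b\le1$.
\item[(B4)] F$(c_n,2k(G_n))$ holds, where $c_n^{-1}=O(n^d)$ with $0<d<b/2$.
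\end{enumerate}
Since $N(k,s)\le p^s$ for $k<p$, and $n^{1-b}\log n=o(n^{1-2d})$, Theorem \ref{theo.main} has the following consequence.

\begin{Coro}\label{coro}
Under (B1)--(B4), Peel$(k(G_n),s(G_n),c_n^2/2)$ recovers the equivalence class of $G_n$, and hence its skeleton, with probability $1-O(\exp(-Cn^{1-2d}))$ for some $C>0$.
\end{Coro}

\noindent\textbf{Remark 1.} Assumptions (A1)--(A4) of \cite{kb} imply (B1)--(B4) for large $n$. Indeed, $k\le q$ and $s\le q+1$, and the pairs in Definition 1 are d-connected given $S$. Corollary \ref{coro} therefore gives the error rate of \cite[Theorem 1]{kb} on a larger class, without full faithfulness, without the constant $M$, and without a bound on the degree. The v-structure part of F is contained in the assumptions of \cite{kb}, although it is not needed for the skeleton there.

\medskip
The significance level in \cite{kb} depends on the unknown $c$. Such knowledge can be avoided. Given $\delta$, split the sample into two parts of size $n_1=\lfloor n/2\rfloor$ and put $\lambda=8n_1^{-1}\log(14p^3/\delta)$.
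\begin{enumerate}
\item On the first part, run Peel$(k,m,\lambda)$ for all $0\le k<p$ with $4k+2\le n_1$ and all $1\le m\le k+1$. Order the nodes of each output $H$ in reverse order of removal.
\item Call $H$ \emph{validated} if, on the second part, no test $(j,u|pa_H(j))$ rejects, where $u\notin pa_H(j)$ precedes $j$.
\item Return a validated $H$ which lexicographically minimizes $k(H)$, the number of edges, and the number of v-structures.
\end{enumerate}

\begin{Theo}\label{theo.adapt}
Assume F$(c,2k(G))$ and $n_1\ge n_\delta$, with $n_\delta$ as in (\ref{size}). Then this procedure, whose only input besides the data is $\delta$, returns a DAG equivalent to $G$ with probability at least $1-\delta$.
\end{Theo}

The search for saturated sets uses $p^{2k+O(1)}$ tests. It can be replaced by screening in groups, which combines the tournament idea of \cite{chen} with partial correlation screening as in \cite{bkm}. Fix integers $g,R\ge1$ and split the sample into $2R+1$ batches of size $n_0=\lfloor n/(2R+1)\rfloor$. A \emph{round with base $S$} cuts a candidate set $A$ into $\lceil|A|/g\rceil$ groups of at most $g$ nodes, in a fixed way. In a group $u_1,u_2,\ldots$, it keeps $u_i$ if the test $(j,u_i|S\cup\{u_1,\ldots,u_{i-1}\})$ rejects. The \emph{fast version} replaces step 1 as follows, with one batch for each round.
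\begin{enumerate}
\item[1a.] Apply $R$ successive rounds with base $\emptyset$ to $W\setminus\{j\}$, obtaining $A_1$. Skip $j$ if $|A_1|>g$.
\item[1b.] Apply $R$ successive rounds with base $A_1$ to $W\setminus(A_1\cup\{j\})$, obtaining $A_2$. Skip $j$ if $|A_2|>g$.
\item[1c.] Let $B$ consist of those $u\in A_1\cup A_2$ for which the test $(j,u|(A_1\cup A_2)\setminus\{u\})$ rejects on the last batch. Skip $j$ if $|B|>k$.
\end{enumerate}
The same batches serve for all $W$ and $j$, and step 2 uses the full sample.

\begin{Theo}\label{theo.fast}
Suppose that $\Var(X_j)\le e^\Lambda\sigma^2_{j|S}$ whenever $j\notin S$ and $|S|\le k(G)$. Let $k\ge k(G)$, $s(G)\le m\le k+1$, $\lambda=c^2/2$, and
\[
\max\{k,\ 4(\Lambda+3)p^{1/R}c^{-2}\}\ \le\ g\ \le\ n_0/4.
\]
Under F$(c,2g)$, the fast version returns a DAG equivalent to $G$ with probability at least $1-14Rp^4N(k,m)e^{-n_0c^2/64}$. It always uses $O(Rp^3+p^4N(k,m))$ partial correlation tests.
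\end{Theo}

\noindent\textbf{Remark 2.} Under (A1)--(A4) of \cite{kb}, condition F holds for every order, and we may take $\Lambda=-q\log(1-M^2)$. For fixed $R>a/(b-2d)$ we can then choose $g=o(n)$. Thus the fast version attains the error rate $O(\exp(-Cn^{1-2d}))$ with $O(p^4N(k(G),s(G)))$ tests. For bounded $s(G)$ this is polynomial time, even though the degree may be a power of $n$.

\medskip
We turn to lower bounds. Say that $n$ observations \emph{suffice} for a class of pairs $(G,P)$ if some estimator finds the skeleton with probability at least $0.9$ for every pair in the class.

\begin{Theo}\label{theo.lower}
There are absolute constants $s_0$, $C_0>0$ and $M_0<1$ with the following properties.
\begin{enumerate}
\item[(a)] Let $p\ge3$ and $c\le1/2$. If $n$ observations suffice for the pairs with one edge which satisfy F$(c,p)$, then $n\ge(\log p)/(4c^2)$.
\item[(b)] Let $s_0\le s\le p$ and $c\le s^{-13}$. Consider the faithful pairs whose edges lie within $\{1,\ldots,s\}$ and whose non-zero partial correlations lie in $[c,M_0]$ in absolute value. If $n$ observations suffice for them, then $n\ge C_0s/c^2$.
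\item[(c)] For every DAG $G$ with $s(G)\ge s_0$ there is $c(G)>0$ such that the following holds for $c\le c(G)$. Consider the pairs satisfying F$(c,p)$ whose graph is equivalent to $G$, or arises from such a graph by deleting one edge. If $n$ observations suffice for them, then $n\ge C_0s(G)/c^2$.
\end{enumerate}
\end{Theo}

Part (a) is standard, compare \cite{wang,gwa}. Part (c) is a statistical counterpart of the bound on the number of tests in \cite{fzu}.

Let $n^*$ be the smallest sample size which suffices for all pairs with $k(G)\le k$, $s(G)\le s$ and F$(c,2k)$. For $p\ge3$, $2\le s\le k+1\le p$ and $c\le\min\{s^{-13},k^{-1/2}\}$, Theorems \ref{theo.main} and \ref{theo.lower} give, up to absolute constants,
\begin{equation}\label{minimax}
\frac{\log p+s}{c^2}\ \lesssim\ n^*\ \lesssim\ \frac{\log p+s\log(e(k+1)/s)}{c^2}.
\end{equation}
The two sides agree if $s\asymp k$ or $s\log(e(k+1)/s)=O(\log p)$, and in particular for bounded $s$.

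\section{Examples}\label{sec.ex}

\subsection{A hub}
Let $X_u=X_1+e_u$ for $u=2,\ldots,p$, where $X_1$ and the $e_u$ are independent standard normal. Then $q=p-1$, $k(G)=1$, $s(G)=2$ and $\rho^2_{1,u|S}=1/(|S|+2)$. Hence F$(1/2,2)$ holds, and $O(\log p)$ observations are enough. The smallest non-zero partial correlation is only of order $1/p$. This shows how much weaker F can be than strong faithfulness.

\subsection{Comparison with the PC-algorithm}
Fix $1/3<d<1/2$ and $1-2d<\gamma<d$. Let $\ell\sim n^\gamma$ be even, $\theta=n^{-d}$ and $\kappa=1/2-\theta$. With independent standard normal $X_1,\ldots,X_\ell,e_\na,e_\nb$, put
\begin{equation}\label{example}
Z=\ell^{-1/2}\sum_{u=1}^\ell X_u,\qquad X_\na=Z+e_\na,\qquad X_\nb=Z-\kappa e_\na+e_\nb.
\end{equation}
The DAG has the edges $\na\to\nb$, $u\to\na$ and $u\to\nb$ for $u\le\ell$. Only $\na\to\nb$ is reversible, so that $q=k(G)=\ell+1$ and $s(G)=2$.

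\begin{Proposition}\label{prop.pc}
For large $n$, model (\ref{example}) is faithful, its covariance matrix has bounded condition number, and its non-zero partial correlations lie in absolute value between $n^{-d}/3$ and a constant $M<1$. For any significance levels $\alpha_n\le1/2$, the PC-algorithm with Fisher's z-test returns the true skeleton with probability tending to zero.
\end{Proposition}

Consequently, the conclusion of \cite[Theorem 1]{kb} fails if one allows any pair $(b,d)$ with $\max\{b/2,1/3\}<d<1/2$. On the same models $\Lambda=O(1)$, and by Theorem \ref{theo.fast} peeling succeeds in polynomial time with probability $1-O(\exp(-Cn^{1-2d}))$.

\section{Conclusions}

Under strong faithfulness at edges and v-structures, the number of observations needed for a Gaussian DAG is determined, up to a logarithm and an additive in-degree term, by the signal strength, the dimension and the largest undirected clique. The further cost of large degrees in section \ref{sec.ex} is specific to the PC-algorithm. We do not know whether the factor $\log(e(k+1)/s)$ in (\ref{minimax}) is necessary, and we have not optimized the range of $c$ in Theorem \ref{theo.lower}.

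\section{Proofs}\label{sec.proofs}

\subsection{Proof of Proposition \ref{prop.graph}}

Let $W$ be ancestral in a DAG $G'$ equivalent to $G$, and put $H=G'[W]$.

Suppose that $j$ is a sink of a DAG $H'$ equivalent to $H$. Replace $H$ by $H'$ inside $G'$. No edge enters $W$ from outside, so the new graph is acyclic. Its skeleton is unchanged. A v-structure with middle node in $W$ lies entirely in $W$, and the other v-structures are untouched. By (E1), the new graph is equivalent to $G$. In it, $pa(j)=mb_W(j)$, the set $W\setminus\{j\}$ is ancestral, and the nodes outside $W$ have kept their parents. This proves (a), and (c) follows by induction.

For (b), fix a topological order of $H$ and list $K$ from last to first as $z_1,\ldots,z_r$, with $j=z_t$. Put $K_i=\{z_i,\ldots,z_r\}$ and call $z_i$ \emph{full} if $pa(z_i)=K_{i+1}$. If $z_1,\ldots,z_i$ are full, they form a block. If this held for $i=t$, we could move $j$ to the end of the block. All its neighbors in $W$ would become parents, and $j$ would be terminal. Hence there is a first index $i\le t$ for which $z_i$ is not full. The set $D=\{z_1,\ldots,z_{i-1}\}$ is a block, possibly empty. Thus $|D|\le s(G)$, $j\notin D$ and $K\setminus D=K_i$.

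Suppose that $z_i$ is $j$ or a child of $j$. Then all its parents belong to $K$, so $pa(z_i)$ is a proper subset of $K_{i+1}$. Take $v\in K_{i+1}\setminus pa(z_i)$. All nodes of $K_{i+1}$ precede $z_i$, and the Markov property gives (\ref{witness}) with $u=z_i$.

Otherwise, $z_i$ comes after $j$ and is not adjacent to it. Let $W'$ be the set of nodes of $W$ up to and including $z_i$. It is admissible. As $z_i$ has no child in $W'$, we have $mb_{W'}(j)\subseteq K_i\setminus\{j,z_i\}$. Now (\ref{blanket}) for $W'$ gives (\ref{witness}) with $u=j$ and $v=z_i$.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo.main}}

\subsubsection{Analysis of a single test}

Put $\pi_0=\sqrt2\,e^{-n\lambda/8}$ and $\pi_1=e^{-nc^2/64}$.

\begin{Lemma}\label{lem.test}
Fix $j,U,S$ with $r=|U|\ge1$ and $|S|+r\le n/2$.
\begin{enumerate}
\item[(a)] If $I(j,U|S)=0$, the test $(j,U|S)$ rejects with probability at most $\pi_0^r$.
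\item[(b)] If $I(j,U|S)\ge rc^2$ and $\lambda\le c^2/2$, it fails to reject with probability at most $\pi_1^r$.
\end{enumerate}
\end{Lemma}
Proof: Condition on the observations of $X_S$, and project the other data columns on the orthogonal complement of their span. In an orthonormal basis, this yields $\nu=n-|S|$ independent centered Gaussian observations whose covariance is the conditional covariance given $X_S$.

In case (a), $e^{\hat I}=1+\chi/\chi'$ with independent $\chi\sim\chi^2_r$ and $\chi'\sim\chi^2_{\nu-r}$. With $x=\lambda r$, Markov's inequality gives
\[
\PP[\hat I>x]\le\EE\, e^{(\chi-(e^x-1)\chi')/4}
=2^{r/2}\Big(\frac{1+e^x}{2}\Big)^{-(\nu-r)/2}
\le2^{r/2}e^{-x(\nu-r)/4}\le\pi_0^r.
\]

In case (b), put $w=e^{I/2}>1$. Let $y\in\R^\nu$ be the projected column of $X_j$, and let $\eta\in\R^\nu$ be its residual from the population regression on the projected columns of $X_U$. After scaling, the pairs $(y_i,\eta_i)$ are i.i.d.\ with $\Var(y_i)=w^2$ and $\Var(\eta_i)=\Cov(y_i,\eta_i)=1$. We have $\RSS_{j|S}=\|y\|^2$ and $\RSS_{j|S\cup U}\le\|\eta\|^2$. Since $\lambda r\le I/2$, failure to reject implies $\|y\|^2\le w\|\eta\|^2$. A bivariate Gaussian integral gives
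\[
\EE\, e^{\tau(w\eta_1^2-y_1^2)/2}=\Delta(\tau)^{-1/2},\qquad
\Delta(\tau)=1+\tau(w^2-w)-\tau^2w(w^2-1),
\]
as long as $\Delta>0$ on $[0,\tau]$. The function $\Delta$ increases up to $\tau=1/(2w+2)$, where
\[
\Delta(\tau)=1+\frac{w(w-1)}{4(w+1)}\ge1+\frac{w-1}{8}\ge w^{1/8}.
\]
By Markov's inequality, the probability in question is at most $w^{-\nu/16}=e^{-\nu I/32}\le\pi_1^r$.\hfill$\Box$

\subsubsection{Analysis of the blanket search}

The next lemma avoids a factor $p^k$. A wrong set which misses $r$ blanket nodes is exposed by a signal of size $rc^2$, and only $p^{2r}$ such sets matter.

\begin{Lemma}\label{lem.blanket}
Assume the conditions of Theorem \ref{theo.main}, $p\pi_0\le1/2$ and $p^2\pi_1\le1/2$. Fix an admissible $W$ and $j\in W$. With probability at least $1-2p\pi_0-2p^2\pi_1$, step 1 returns $B=mb_W(j)$ if $|mb_W(j)|\le k$, and skips $j$ otherwise.
\end{Lemma}
Proof: If $|mb_W(j)|\le k$, then by (\ref{blanket}) and Lemma \ref{lem.test}(a), the blanket is saturated except with probability $\sum_{r\ge1}p^r\pi_0^r\le2p\pi_0$.

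In both cases, list the blanket with all neighbors before all spouses, and let $T$ consist of its first $\min\{|mb_W(j)|,k+1\}$ elements. It remains to show that no $S\ne T$ with $|S|\le\min\{|T|,k\}$ is saturated. For such $S$, write $U=T\setminus S=\{u_1,\ldots,u_r\}$ in the listed order. Then $r\ge1$ and $|S\setminus T|\le r$. The sets $S_i=S\cup\{u_1,\ldots,u_{i-1}\}$ have at most $2k$ elements. If $u_i$ is a spouse of $j$, then $S_i$ contains all neighbors of $j$ in $W$, and hence a common child. So F$(c,2k)$ applies to each $(j,u_i,S_i)$, and
\[
I(j,U|S)=-\sum_{i=1}^r\log(1-\rho^2_{j,u_i|S_i})\ge rc^2.
\]
By Lemma \ref{lem.test}(b), $S$ is saturated with probability at most $\pi_1^r$. For given $r$, there are at most $p^r$ choices for $T\setminus S$ and at most $p^r$ choices for $S\setminus T$. The total probability is at most $\sum_{r\ge1}(p^2\pi_1)^r\le2p^2\pi_1$.\hfill$\Box$

\subsubsection{Analysis of the Peel$(k,m,\lambda)$-algorithm}\label{subsec.path}

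We may assume $p\pi_0\le1/2$ and $p^2\pi_1\le1/2$, since the claim is void otherwise. Put $W_1=V$, and obtain $W_{i+1}$ from $W_i$ by removing the smallest terminal node. These sets are admissible and do not depend on the data. Consider the at most $p^2$ pairs $(W_i,j)$ with $j\in W_i$.

For each pair, we require the event of Lemma \ref{lem.blanket}. If $|mb_{W_i}(j)|\le k$, we also require that step 2, applied to the true blanket, skips $j$ exactly when $j$ is not terminal. For terminal $j$, step 2 consists of at most $p^2N(k,m)$ tests. Because $j\notin D$, Proposition \ref{prop.graph}(a) shows that F applies to each of them. They all reject, except with probability $p^2N(k,m)\pi_1$. For non-terminal $j$, fix one relation (\ref{witness}) from Proposition \ref{prop.graph}(b). Its test rejects with probability at most $\pi_0$, and the outcomes of the other tests are irrelevant.

Nodes with $|mb_{W_i}(j)|>k$ are not terminal. Hence, if all requirements are met, the algorithm passes through $W_1,W_2,\ldots$ and records the true blankets. By Proposition \ref{prop.graph}(c), its output is equivalent to $G$. The probability that some requirement fails is at most
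\[
p^2\big(2p\pi_0+2p^2\pi_1+\pi_0+p^2N(k,m)\pi_1\big)\le3p^3\pi_0+3p^4N(k,m)\pi_1 ,
\]
which gives the stated bound.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo.adapt}}

Define $\pi_0,\pi_1$ with $n_1$ in place of $n$. The condition $n_1\ge n_\delta$ implies $\lambda\le c^2/2$. There are at most $p^2$ candidates $H$, and they are independent of the second part of the sample. We require three events:
\begin{itemize}
\item the run with $(k,m)=(k(G),s(G))$ returns a DAG $H^*$ equivalent to $G$;
\item $H^*$ is validated;
\item for candidates with $k(H)\le k(G)$, every validation test to which F applies rejects.
\end{itemize}
By Theorem \ref{theo.main} and Lemma \ref{lem.test}, one of them fails with probability at most
\[
5p^3e^{-n_1\lambda/8}+3p^4N(k(G),s(G))\pi_1+p^2\pi_0+p^4\pi_1\le\delta.
\]

Suppose that all three hold, and let $H$ be the output. Then $k(H)\le k(H^*)=k(G)$. As $H$ is validated, the third event has two consequences.
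\begin{enumerate}
\item[(i)] Nodes adjacent in $G$ are adjacent in $H$.
\item[(ii)] Let $u\to h\leftarrow v$ be a v-structure of $G$ with $u,v$ non-adjacent in $H$. Then $h$ is not an $H$-parent of the later of $u,v$. By (i), $h$ comes after both, and the triple is a v-structure of $H$.
\end{enumerate}
Take $h$ with $k(G)$ parents in $G$, and let $v$ be the last node of $pa_G(h)\cup\{h\}$ in the order of $H$. Since $h$ does not come after $v$, (i) and (ii) show that all other nodes of this set are $H$-parents of $v$. Thus $k(H)=k(H^*)$, and so $H$ has no more edges than $H^*$. By (i), the skeletons agree. Therefore $H$ has no more v-structures than $H^*$, and by (ii) these agree as well.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo.fast}}

The number of tests is clear from the description. Put $\pi=e^{-n_0c^2/64}$ and fix one of the pairs $(W,j)$ from section \ref{subsec.path}. Conditionally on the earlier batches, the at most $p$ tests made on a batch are fixed, and their conditioning sets have fewer than $2g\le n_0/2$ elements. Call a test wrong if it rejects although $I=0$, or fails to reject although F applies. By Lemma \ref{lem.test}, each test is wrong with probability at most $2\pi$.

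Suppose that no test is wrong. Then all neighbors of $j$ in $W$ survive step 1a. If step 1b is reached, its base contains a common child of $j$ and each spouse, so the remaining spouses survive. If step 1c is reached, F and (\ref{blanket}) give $B=mb_W(j)$.

We must still show that a terminal $j$ is not skipped in step 1a or 1b. For such $j$, (\ref{blanket}) and Proposition \ref{prop.graph}(a) give $\sigma^2_{j|S}\ge e^{-\Lambda}\Var(X_j)$ for all $S\subseteq W\setminus\{j\}$. Let $S$ be the union of a group and its base. The statistics $\hat I$ in the group are non-negative, and their sum telescopes to at most $\log(\RSS_{j|\emptyset}/\RSS_{j|S})$. We have $\RSS_{j|\emptyset}/\Var(X_j)\sim\chi^2_{n_0}$ and $\RSS_{j|S}/\sigma^2_{j|S}\sim\chi^2_\nu$ with $\nu\ge n_0/2$. The Chernoff bounds
\[
\PP[\chi^2_{n_0}>2n_0]\le(2/e)^{n_0/2},\qquad\PP[\chi^2_\nu<\nu/2]\le(\sqrt e/2)^{\nu/2}
\]
are both at most $\pi$. So, except with probability $2\pi$, the sum is at most $\Lambda+\log8<\Lambda+3$, and at most $h=2(\Lambda+3)/c^2$ nodes of the group survive. If this holds for all groups, a round reduces any set with $|A|>g$ to at most $2h|A|/g\le p^{-1/R}|A|$ nodes. Hence at most $g$ nodes remain after $R$ rounds.

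The exceptional events have probability at most $4p\pi$ per batch. Step 2 is treated as in section \ref{subsec.path} and contributes at most $2p^2N(k,m)\pi$. Summing over the pairs $(W,j)$ gives
\[
\big(4(2R+1)p^3+2p^4N(k,m)\big)\pi\le14Rp^4N(k,m)\pi ,
\]
as claimed.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo.lower}}

For (a), consider the $\binom p2$ distributions with unit variances and a single non-zero correlation, equal to $c$. Each has Kullback--Leibler divergence $-\frac12\log(1-c^2)\le c^2$ from the standard normal distribution. Fano's inequality gives $nc^2\ge0.9\log\binom p2-\log2\ge(\log p)/4$.

For (b) and (c), let $\ell\in\{s-3,s-2\}$ be even, where $s=s(G)$ in (c), and write $[\ell]=\{1,\ldots,\ell\}$. We take $s_0$ large enough for the estimates below. The idea is to hide the only set which might separate two nodes of a clique among exponentially many candidates. An error-correcting code keeps the candidates far apart, and this preserves strong faithfulness.

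We use the following elementary fact. If the eigenvalues of a covariance matrix lie in a fixed interval $[1/L,L]$, so do those of all its conditional covariance matrices. Partial correlations are then bounded away from $\pm1$, and conditional covariances are Lipschitz functions of the matrix in operator norm, with constants depending only on $L$.

\subsubsection{Construction on a clique}

\begin{Lemma}\label{lem.code}
For large even $\ell$, there are a set $\code\subseteq\{0,1\}^\ell$ of vectors of weight $\ell/2$ and a positive semidefinite matrix $E$ with $\|E\|\le\ell^{-4}$ such that:
\begin{enumerate}
\item[(a)] $|\code|\ge e^{\ell/2}$, and distinct elements of $\code$ differ in at least $\ell/200$ places;
\item[(b)] $Ex=0$ for $x\in\code$, and $x^TEx\ge\ell^{-8}$ for all other $x\in\{0,1\}^\ell$ of weight $\ell/2$.
\end{enumerate}
\end{Lemma}
Proof: Let $r=\lceil\ell/(20\log\ell)\rceil$, and let $A$ be an $r\times\ell$ matrix with independent entries, uniform on $[\ell]$. A fixed non-zero vector lies in its kernel with probability at most $\ell^{-r}\le e^{-\ell/20}$. At most $(400e)^{\ell/200}<e^{\ell/20}$ vectors in $\{0,\pm1\}^\ell$ have between $1$ and $\ell/200$ non-zero entries. Fix $A$ such that none of them lies in the kernel.

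On vectors of weight $\ell/2$, the map $x\mapsto Ax$ takes at most $\ell^{2r}\le\ell^2e^{\ell/10}$ values. Some value $y$ therefore has at least $\binom{\ell}{\ell/2}\ell^{-2}e^{-\ell/10}\ge e^{\ell/2}$ preimages. Let $\code$ be the set of these. The entries of $\tilde A=A-(2/\ell)y\one^T$ are at most $\ell$ in absolute value, so $\|\tilde A\|^2\le\ell^4$. For $x$ of weight $\ell/2$, the vector $\tilde Ax=Ax-y$ has integer entries. Take $E=\ell^{-8}\tilde A^T\tilde A$.\hfill$\Box$

\medskip
Let $(Y_1,\ldots,Y_\ell)$ be centered Gaussian with inverse covariance matrix $\Theta=\mathrm{Id}+\ell^{-1}\one\one^T+E$, and put $Z=\ell^{-1/2}\sum_uY_u$. Let $e_\na,e_\nb$ be further independent standard normal variables, and let $t=800c$. For $x\in\code$ and $w\in[\ell]$, define the model $P_{x,w}$ on $Q=[\ell]\cup\{\na,\nb\}$ by $Y_\na=Z+e_\na$ and
\begin{equation}\label{gadget}
Y_\nb=e_\nb+\ell^{-1}(e_\na-3Z)+t\Big(e_\na-3\ell^{-1/2}\sum_ux_uY_u\Big)+t\ell^{1/2}Y_w.
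\end{equation}
Write $S_x=\{u:x_u=0\}$.

\begin{Lemma}\label{lem.gadget}
Let $\ell$ be large and $t\le\ell^{-12}$. If $x_w=0$, then $\rho_{\na,\nb|S_x}=0$ under $P_{x,w}$. With this one exception, all partial correlations of $P_{x,w}$ lie in absolute value between $t/400$ and an absolute constant $M_0<1$.
\end{Lemma}
Proof: Let $S\subseteq[\ell]$, let $T=[\ell]\setminus S$ have indicator vector $x'$, and put $v_T=\Var(Z|Y_S)=\ell^{-1}\one^T\Theta_{TT}^{-1}\one$.

If $x'\in\code$, then $\Theta_{TT}\one=\frac32\one$. Hence $v_T=1/3$ and $\Cov(Z,Y_u|Y_S)=\frac23\ell^{-1/2}x'_u$, which gives
\begin{equation}\label{oncode}
\Cov(Y_\na,Y_\nb|Y_S)=t\big(\ell^{-1}\|x-x'\|_1+\tfrac23x'_w\big).
\end{equation}
This vanishes if $x'=x$ and $x_w=0$, and is at least $t/200$ otherwise.

We claim that for $t=0$, all conditional covariances other than those in (\ref{oncode}) are at least $\ell^{-11}$ in absolute value. For the pair $\na,\nb$, the covariance equals $(1-3v_T)/\ell$. Write $\Theta_{TT}=\Theta_0+E_{TT}$, so that $\Theta_0^{-1}=\mathrm{Id}-\one\one^T/(\ell+|T|)$. If $|T|\ne\ell/2$, then $v_T$ is within $\ell^{-4}$ of $|T|/(\ell+|T|)$, and $|1-3v_T|\ge\ell^{-1}-3\ell^{-4}$. If $|T|=\ell/2$ and $x'\notin\code$, we use
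\[
\Theta_0^{-1}-\Theta_{TT}^{-1}\succeq\tfrac12\Theta_0^{-1}E_{TT}\Theta_0^{-1},
\]
which follows from $1-(1+z)^{-1}\ge z/2$ on $[0,1]$. With Lemma \ref{lem.code}(b) it yields $1-3v_T\ge\frac23\ell^{-9}$. This proves the claim for the pair $\na,\nb$.

For the other pairs, first replace $E$ by $0$. Then $v_T\le1/2$. Put $\mu=\ell^{1/2}/(\ell+|T|)\ge\frac12\ell^{-1/2}$. For distinct $u,v\in T$, the conditional covariances are:
\[
\begin{array}{c|cc}
&\mbox{given }Y_S&\mbox{given }Y_S,Y_\na\\ \hline
(Y_u,Y_v)&-(\ell+|T|)^{-1}&-(\ell+|T|)^{-1}-\mu^2/(1+v_T)\\
(Y_u,Y_\na)&\mu&\\
(Y_u,Y_\nb)&-3\mu/\ell&-4\mu/(\ell(1+v_T))
\end{array}
\]
Conditioning also on $Y_\nb$ changes the first two rows by $O(\ell^{-2})$. All these quantities are thus at least $\ell^{-3/2}$ in absolute value. The covariance matrices involved have eigenvalues in an absolute interval $[1/L,L]$. Restoring $E$ therefore causes a change of $O(\ell^{-4})$, and the claim follows.

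Finally, restoring $t$ changes conditional covariances by $O(t\ell^{1/2})=o(\ell^{-11})$, so those in the claim remain at least $t$ in absolute value. All variances are at most $2$, which gives the lower bound. The upper bound follows from the eigenvalue bounds.\hfill$\Box$

\medskip
Order $Q$ as $S_x,\na,\nb,[\ell]\setminus S_x$ and take the complete DAG in this order. If $x_w=0$, delete the edge $\na\to\nb$; then $S_x$ is the only set which d-separates $\na$ and $\nb$. By Lemma \ref{lem.gadget}, $P_{x,w}$ is Markov and faithful to the resulting graph. If $c\le s^{-13}$ and $s\ge800$, then $t\le\ell^{-12}$. After adding isolated nodes, all $P_{x,w}$ therefore belong to the class in (b).

\subsubsection{The information bound}\label{subsec.info}

Let $P_x$ be the model (\ref{gadget}) without its last term. Draw $x$ uniformly from $\code$, and let ${\cal D}$ be a sample of size $n$ from $P_x$. Since $\Theta\succeq\mathrm{Id}$, the divergence of $P_x$ from the model with $t=0$ is
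\[
\frac{t^2}2\Var\Big(e_\na-3\ell^{-1/2}\sum_ux_uY_u\Big)\le\frac{t^2}{2}\Big(1+\frac92\Big)\le3t^2.
\]
Hence the mutual information between $x$ and ${\cal D}$ is at most $3nt^2$.

Adding $t\ell^{1/2}Y_w$ to $Y_\nb$ turns ${\cal D}$ into a sample from $P_{x,w}$, and this does not require knowledge of $x$. In that model, $\na$ and $\nb$ are adjacent if and only if $x_w=1$. If $n$ observations suffice, each bit $x_w$ can thus be estimated from ${\cal D}$ with error probability at most $0.1$. By Fano's inequality, its conditional entropy is at most $-0.1\log0.1-0.9\log0.9<1/3$. Subadditivity of entropy gives
\[
3nt^2\ge\log|\code|-\ell/3\ge\ell/6 .
\]
As $t=800c$ and $\ell\ge s-3$, this proves (b).

\subsubsection{Embedding in a given graph}

For (c), identify $Q$ with an undirected clique of size $\ell+2$. By section \ref{subsec.defi}, we may assume that $Q$ is a block of $G$, with outside parents $\Pi$. Give each edge $u\to v$ not contained in $Q$ a weight $\omega_{uv}$. With $Y\sim P_{x,w}$ and new independent standard normal $e_v$, set
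\[
X_v=\sum_{u\in\Pi}\omega_{uv}X_u+Y_v\quad(v\in Q),\qquad
X_v=\sum_{u\in pa(v)}\omega_{uv}X_u+e_v\quad(v\notin Q).
\]
This distribution is Markov with respect to the graph obtained from $G$ by ordering $Q$ as above and deleting $\na\to\nb$ if $x_w=0$. A sample of $X$ can be generated from one of $Y$ without knowing $x$. Section \ref{subsec.info} thus applies, provided that one choice of $\omega$ gives F$(c,p)$ for all $x,w$ and all small $c$.

Each partial correlation $\rho_{u,v|S}$ is analytic in $(\omega,t)$, and at $\omega=0$ the vector $X_Q=Y$ is independent of the other nodes. Every triple $(u,v,S)$ in Definition 1 is of at least one of the following four types.
\begin{enumerate}
\item We have $u,v\in Q$, and either $\{u,v\}\ne\{\na,\nb\}$ or $S\cap[\ell]$ is not of the form $S_{x'}$ with $x'\in\code$. By the claim in the proof of Lemma \ref{lem.gadget}, $\rho_{u,v|S}\ne0$ at $(\omega,t)=(0,0)$.
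\item The pair is an edge $u\to v$ not contained in $Q$. If $\omega_{uv}$ is the only non-zero weight, then $\Cov(X_u,X_v|X_S)=\omega_{uv}\sigma^2_{u|S}\ne0$.
\item The set $S$ contains a common child $h$, and neither $u\to h$ nor $v\to h$ is contained in $Q$. Let only these two weights be non-zero. Conditioning on $X_h$, in addition to $X_{S\setminus\{h\}}$, adds a fixed positive multiple of $\omega_{uh}\omega_{vh}$ to the off-diagonal entry of the inverse covariance matrix of $(X_u,X_v)$. So this entry is non-zero for suitable weights.
\item We have $\{u,v\}=\{\na,\nb\}$ and $S\cap[\ell]=S_{x'}$ with $x'\in\code$, where $x'\ne x$ or $x_w=1$. By (\ref{oncode}), $\partial\rho_{u,v|S}/\partial t\ge1/400$ at $(0,0)$.
\end{enumerate}
To see that the list is complete, note that a v-structure of $G$ with middle node in $Q$ has both endpoints in $\Pi$. Also, if $S$ contains a common child of $\na,\nb$ inside $Q$, then $S\cap[\ell]\neq S_x$.

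For types 1--3, the function $\omega\mapsto\rho_{u,v|S}$ at $t=0$ is not identically zero. There are finitely many such functions. Choose $\omega$ outside their zero sets, and so close to $0$ that all derivatives of type 4 at $(\omega,0)$ exceed $1/500$. Each required partial correlation is now non-zero at $t=0$, or vanishes there with derivative above $1/500$. For all small $t$, each is at least $t/800=c$ in absolute value.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop.pc}}

The linear map (\ref{example}) and its inverse have bounded norm. This bounds the condition number and gives the constant $M$.

Let $S\subseteq[\ell]$ and $\tau=1-|S|/\ell$. Given $X_S$, the variables $X_\na,X_\nb$ have variances $\tau+1$ and $\tau+\kappa^2+1$, and covariance $\tau-\kappa$. For large $n$ we have $\theta\le1/(2\ell)$, so that $|\tau-\kappa|\ge\theta$. For $u\in[\ell]\setminus S$, the covariance of $X_u$ with either of $X_\na,X_\nb$ is $\ell^{-1/2}$. Conditioning on the other one multiplies it by $(1+\kappa+\kappa^2)/(\tau+\kappa^2+1)$ or $(1+\kappa)/(\tau+1)$, and both factors are at least $1/2$. Two nodes of $[\ell]$ are d-separated unless we condition on $X_\na$, $X_\nb$ or both. In that case their covariance is $-\ell^{-1}\one^T\Gamma^{-1}\one$, where $\Gamma$ is the covariance matrix, given $X_S$, of these one or two variables. As $\Gamma$ has trace less than $5$, the absolute value is at least $1/(5\ell)$. The variances are $1$ on $[\ell]$ and at most $9/4$ otherwise. This proves faithfulness and the lower bound $\theta/3$.

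If the PC-algorithm returns the true skeleton, then $\na$ stays adjacent to all other nodes throughout the run. The algorithm must then have rejected $\rho_{\na,\nb|S}=0$ for every $S\subseteq[\ell]$ of size $\ell/2$. Its critical value is at least $\Phi^{-1}(3/4)>0$, with $\Phi$ the standard normal distribution function. It is therefore enough to show that
\begin{equation}\label{small}
\min_{S\subseteq[\ell],\,|S|=\ell/2}|\hat\rho_{\na,\nb|S}|=o_P(n^{-1/2}).
\end{equation}

From now on, $X_u,e_\na,e_\nb$ denote data vectors in $\R^n$. For $T=[\ell]\setminus S$ of size $\ell/2$, put
\[
Z_T=\ell^{-1/2}\sum_{u\in T}X_u,\qquad f(T)=\langle Z_T+e_\na,\ Z_T-\kappa e_\na+e_\nb\rangle .
\]
The two vectors in this inner product are independent of $X_S$, and their coordinates have variances in $[3/2,2]$. By chi-square tail bounds and a union bound over at most $2^\ell$ sets, their projections on the span of $X_S$ have squared norms $O_P(\ell)$, uniformly in $T$. Likewise, with probability tending to one, all their residuals have squared norm at least $n$. These residuals are those of $X_\na$ and $X_\nb$, and so $|\hat\rho_{\na,\nb|S}|\le(|f(T)|+O_P(\ell))/n$ uniformly. Since $\ell=o(\sqrt n)$, we only need a set $T$ with $f(T)=o_P(\sqrt n)$.

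Put $\eta=(1-\kappa)e_\na+e_\nb$ and write $X_u=\xi_u\eta/\|\eta\|+X_u^\perp$ with $X_u^\perp$ orthogonal to $\eta$. Given $e_\na,e_\nb$, the $\xi_u$ are independent standard normal and independent of the $X_u^\perp$. With $\zeta_T=\ell^{-1/2}\sum_{u\in T}\xi_u$ and $Z_T^\perp=\ell^{-1/2}\sum_{u\in T}X_u^\perp$,
\[
f(T)=\|Z_T^\perp\|^2+\zeta_T^2+\|\eta\|\zeta_T+\langle e_\na,e_\nb-\kappa e_\na\rangle,
\]
where $\max_T\zeta_T^2\le\sum_u\xi_u^2=o_P(\sqrt n)$. Let $T^+$ index the $\ell/2$ largest $\xi_u$, and let $T^-$ be its complement. Then $\ell^{-1/2}\zeta_{T^\pm}\to\pm(2\pi)^{-1/2}$ in probability. These two sets are chosen independently of the $X_u^\perp$, and hence
\[
f(T^\pm)=n\theta+\|\eta\|\zeta_{T^\pm}+O_P(\sqrt n).
\]
The middle term has exact order $\sqrt{n\ell}$. It dominates because $\gamma>1-2d$. Thus $f(T^-)<0<f(T^+)$ with probability tending to one.

Move from $T^-$ to $T^+$ by $\ell/2$ exchanges of single elements, chosen as a function of the $\xi_u$. Consider an exchange $T\to T'$. The term $\|\eta\|\zeta_T$ changes by at most $2\|\eta\|\ell^{-1/2}\max_u|\xi_u|$. The term $\|Z_T^\perp\|^2$ changes by $\langle Z_{T'}^\perp-Z_T^\perp,Z_{T'}^\perp+Z_T^\perp\rangle$. Conditionally, this is the inner product of two independent Gaussian vectors in dimension $n-1$, with coordinate variances $2/\ell$ and at most $2$. Both changes are $O_P((n\ell^{-1}\log\ell)^{1/2})=o_P(\sqrt n)$, uniformly along the path. At an exchange where $f$ changes sign, we therefore have $f(T)=o_P(\sqrt n)$. This proves (\ref{small}).\hfill$\Box$

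\begin{thebibliography}{99}

\bibitem{amp} S.~A. Andersson, D.~Madigan and M.~D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. \emph{Ann. Statist.} 25, 1997.

\bibitem{bkm} P.~B\"uhlmann, M.~Kalisch and M.~H. Maathuis. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika} 97, 2010.

\bibitem{chen} Z.~Chen and J.~Chen. Tournament screening cum EBIC for feature selection with high-dimensional feature spaces. \emph{Sci. China Ser. A} 52, 2009.

\bibitem{ch95} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. \emph{UAI}, 1995.

\bibitem{sges} D.~M. Chickering and C.~Meek. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. \emph{UAI}, 2015.

\bibitem{cm} D.~Colombo and M.~H. Maathuis. Order-independent constraint-based causal structure learning. \emph{J. Mach. Learn. Res.} 15, 2014.

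\bibitem{fzu} M.~Franquesa Mon\'es, J.~Zhang and C.~Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

\bibitem{gta} M.~Gao, W.~M. Tai and B.~Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

\bibitem{gwa} M.~Gao, Y.~Wang and B.~Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

\bibitem{dual} E.~Giudice, J.~Kuipers and G.~Moffa. The dual PC algorithm and the role of Gaussianity for structure learning of Bayesian networks. arXiv:2112.09036, 2021.

\bibitem{hd} N.~Harris and M.~Drton. PC algorithm for nonparanormal graphical models. \emph{J. Mach. Learn. Res.} 14, 2013.

\bibitem{kb} M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8, 2007. We follow the numbering of the arXiv version of October 2005.

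\bibitem{lauritzen} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{misra} S.~Misra, M.~Vuffray and A.~Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886, 2017.

\bibitem{marvel} E.~Mokhtarian, S.~Akbari, A.~Ghassami and N.~Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

\bibitem{nhm} P.~Nandy, A.~Hauser and M.~H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. \emph{Ann. Statist.} 46, 2018.

\bibitem{rzs} J.~Ramsey, J.~Zhang and P.~Spirtes. Adjacency-faithfulness and conservative causal inference. \emph{UAI}, 2006.

\bibitem{ss} A.~Sondhi and A.~Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{sgs} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. 2nd edition, MIT Press, 2000.

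\bibitem{urby} C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41, 2013.

\bibitem{vp} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.

\bibitem{wang} Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam and A.~Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.

\end{thebibliography}

\end{document}
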